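# SAffNet: Hard Constraint-Affine Neural Networks That Also Approximate Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

CAffNet (Zhao et al., 2026a) enforces any number of input-dependent affine constraints and approximates feasible targets in the uniform and $L^p$ norms, but its outputs may jump or have kinks. We construct a closed-form layer that keeps both guarantees and also approximates first and second derivatives. The resulting network, SAffNet, is universal in $C^1$ and in $C^1\cap W^{2,p}$, $1<p<\infty$, when the constraint data have the same regularity. Equalities, redundant rows and feasible sets of changing dimension are allowed. The derivative guarantee always holds on an open dense set of inputs. It holds everywhere if, for instance, the constraint matrix is constant or the constraints are strictly feasible. Under a uniform error bound, $C^{1,1}$ data and backbones give $C^{1,1}$ outputs for all weights, at polynomial cost. No layer acting pointwise can extend these theorems to $C^2$, or to all inputs.

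## 1. Introduction

Constrained networks are often differentiated after they are evaluated. Controllers are linearized, and physics-informed losses contain derivatives of the output. Approximating function values is not enough for these uses.

HardNet (Min & Azizan, 2025) enforces affine constraints of full row rank in closed form, and convex constraints by Euclidean projection. CAffNet (Zhao et al., 2026a) removes the rank condition by enumerating sub-constraints. Its main result, Theorem 3.5 of that paper, is universality in $C^0$ and $L^p$. CAffNet-Lite (Zhao et al., 2026b) shortens the enumeration and treats discontinuous outputs through Filippov solutions. Enumeration is no longer the main obstacle, since the strongly polynomial linear programming algorithm of OpenAI (2026) also covers convex quadratic programs, as reported by Elder (2026). However, exact projection does not preserve universality in $C^1$, whichever algorithm computes it (Section 4.1).

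Other constructions need room inside the feasible set. Soft-radial projection (Schneider & Kuhn, 2026) maps into the interior of a convex set, and the smooth formulas of Mestres et al. (2025) and Ong et al. (2026) assume strict feasibility. HardNet++ (Goertzen et al., 2026) uses damped corrections, which reduce violations but need not remove them in finitely many steps.

**Table 1.** Methods with exact constraint satisfaction.

| Method | Constraints | Output for smooth data | Universal in |
|---|---|---|---|
| HardNet-Aff | full row rank | may have kinks | $C^0$, $L^p$ |
| CAffNet, exact projection | arbitrary | may have kinks or jumps | $C^0$, $L^p$ |
| Smooth formulas | strictly feasible | smooth | not applicable |
| SAffNet | arbitrary | $C^{1,1}$ under an error bound | $C^0$, $L^p$, and on the regular set $C^1$, $C^1\cap W^{2,p}$ |

Without strict feasibility, the closest results we know come from analysis. Ilmanen (1993) inserts a $C^{1,1}$ function between a semiconvex lower bound and a semiconcave upper bound. Krylov (2008) uses a logarithmic barrier to write smooth maps into a fixed polytope as convex combinations whose weights have Lipschitz square roots. We treat vector outputs and varying constraint matrices with a finite formula. Two ideas are borrowed. Settling one constraint per scale comes from Tardos (1986) and Vavasis & Ye (1996). Controlling the gradient of a nonnegative function by its size comes from Glaeser (1963) and Maz'ya's smooth truncation argument (see Maz'ya, 2011).

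Our contributions are:

1. **Universal approximation with derivatives.** Theorem 3.7 contains the universality guarantee of CAffNet and extends it to $C^1$ and $W^{2,p}$.
2. **Exact feasibility without loss of smoothness.** Under an error bound, a fixed number of linear solves gives exact feasibility and preserves regularity up to $C^{1,1}$ (Theorem 3.6).
3. **Matching limits.** No pointwise layer achieves these guarantees in $C^2$, or at every input (Section 4).

## 2. Preliminaries

### 2.1 Notation

The input is $x\in\Omega$, where $\Omega\subseteq\mathbb R^d$ is open. The output must lie in
$$\mathcal S(x)=\{y\in\mathbb R^n: A(x)y\le b(x)\},\qquad A(x)\in\mathbb R^{m\times n}.$$
Unmarked norms are Euclidean or spectral. We assume that the rows satisfy $\|a_i\|\le1$. Dividing constraint $i$ by $1+\|a_i\|^2$ achieves this without loss of regularity. The matrix $A_\gamma$ consists of the rows indexed by $\gamma$.

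The *slack* of constraint $i$ is $b_i-a_i^\top y$, and $\operatorname{vio}(y)=\max_i(a_i^\top y-b_i)_+$. We write $\Pi$ for Euclidean projection onto $\mathcal S(x)$. This is the CAffNet layer with the 2-norm and zero null-space component.

### 2.2 Universal Approximation with Derivatives

For $1<p\le\infty$, let $\mathcal W^p=C^1\cap W^{2,p}_{\rm loc}$. Thus $\mathcal W^p=W^{2,p}_{\rm loc}$ for $p>d$, and $\mathcal W^\infty=C^{1,1}_{\rm loc}$. The symbol $\mathcal Y$ denotes one of $C^0$, $C^1$ and $\mathcal W^p$. On a compact set $\mathcal X$, the $\mathcal W^p$ seminorm is $\|f\|_{C^1(\mathcal X)}+\|\nabla^2f\|_{L^p(\mathcal X)}$. Convergence in $\mathcal Y$ means convergence on every compact set. Each space is closed under products and under composition with $C^2$ maps.

**Definition 2.1 (Universal Approximator in $\mathcal Y$).** A class $\mathcal F_\theta\subseteq\mathcal Y$ universally approximates $\mathcal F\subseteq\mathcal Y$ if every member of $\mathcal F$ is a limit in $\mathcal Y$ of members of $\mathcal F_\theta$.

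Tanh networks with one hidden layer are dense in $C^2$ on compact sets (Hornik, 1991). By mollification, they are universal in $C^1$ and in $\mathcal W^p$ for $p<\infty$.

## 3. Methods

The layer carries a point $y$ and a tolerance $t\ge0$ with $Ay\le b+t\mathbb 1$. Every update is $t$ times a $C^2$ function of the slacks measured in units of $t$. We show that such updates preserve regularity even where $t$ vanishes, and that $2m+1$ of them reach exact feasibility.

### 3.1 The Regular Set

We use the standing assumption of Zhao et al. (2026a).

**Assumption 3.1.** The maps $A$ and $b$ are continuous, and $\mathcal S(x)\neq\emptyset$ for all $x\in\Omega$.

The *error bound* with constant $H$ holds at $(x,y)$ if
$$\operatorname{dist}(y,\mathcal S(x))\le H\operatorname{vio}(y).\tag{1}$$
Call an open set $U\subseteq\Omega$ *regular* if, on each compact subset of $U\times\mathbb R^n$, (1) holds with some $H$. The union $\Omega_0$ of all regular sets is regular. The following facts, essentially due to Hoffman (1952) and Robinson (1975), are proved in Appendix A.

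**Lemma 3.2 (Size of the Regular Set).** The set $\Omega_0$ is open and dense in $\Omega$. It has full measure if $A$ is real analytic. It contains $x_0$ in each of these cases:

1. All $A_\gamma$ have constant rank near $x_0$.
2. The system consists of equalities (possibly none) whose rows are independent at $x_0$, and inequalities that hold strictly at some point of $\mathcal S(x_0)$.

If $A$ is constant, one $H$ works for all $(x,y)$.

### 3.2 The Smooth Layer

The building block is a standard barrier method unrolled to a fixed depth (Appendix B).

**Lemma 3.3 (Unrolled Solver).** Let $W=\{(v,u)\in\mathbb R^n\times[0,L]^l:\|v\|\le R\}$, with $R,L>0$ and $1\le l\le m$. Let $0<\delta<1\le\Theta$. A fixed sequence of $O(\sqrt m\log(2m\Theta/\delta))$ Newton steps takes any affine map $T$ with $\max_W\|T\|\le\Theta$ to a point $(v,u)\in W$ such that
$$\|T(v,u)\|\le\min_W\|T\|+\delta,\qquad u\ge \frac{u'}{4m}\ \text{ for every minimizer }(v',u').$$
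The output is a rational function of the coefficients of $T$, analytic near every such $T$.

The layer has two parameters, $H\ge\max\{m,n,16\}$ and $\tau>0$. Put
$$R=2H,\quad K=H^5,\quad \Theta=H^7,\quad \xi=H^{-12},\quad \eta=H^{-21},\quad \eta_0=\eta/(2H).$$
Fix a $C^2$ piecewise polynomial $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$\operatorname{sat}(r)=r+\chi\big(r/(2K)\big)(2K-r).$$
This equals $r$ for $r\le2K$, lies in $[2K,\min(r,4K)]$ for $r\ge2K$, and is constant for $r\ge4K$.

**States and steps.** Starting from the backbone output $z=f_\theta(x)$, set
$$y_0=z,\qquad t_0=2\tau+\sum_i(a_i^\top z-b_i)\,\chi\big((a_i^\top z-b_i)/\tau\big).$$
Then
$$\operatorname{vio}(z)\le t_0\le2\tau+m\operatorname{dist}(z,\mathcal S),\qquad t_0=2\tau\ \text{ if }\operatorname{dist}(z,\mathcal S)\le\tau.\tag{2}$$
At a state $(y,t)$ with $t>0$, a step forms $\sigma=\operatorname{sat}((b-Ay)/t)$ entrywise. It computes a pair $(v,\beta)$ from $(A,\sigma)$ and updates
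$$y\leftarrow y+tv,\qquad t\leftarrow\beta t.\tag{3}$$
If $t\le0$, the step does nothing. There are three kinds of steps.

**Approach.** Apply Lemma 3.3 to $T(v,u)=(Av+u-\sigma,\ \eta_0v)$ with $L=5K$ and $\delta=\eta_0^2$. Return $(v,\eta)$.

**Center.** Apply Lemma 3.3 to $T(v,u)=Av+u-\sigma$ with $L=5K$ and $\delta=\eta$, obtaining $(v^c,u^c)$. Return $(v^c,\eta)$.

**Jump$_k$.** Compute $u^c$ as in Center, and form the soft count and the gate
$$N=\sum_i\chi(u^c_i/\xi),\qquad \omega=1-\chi\big(1+2(N-k)\big).$$
If $\omega=0$, return $(0,1)$. Otherwise let $E=\{i:u_i^c<1\}$, $B=A_E$ and $G=B^\top B$. Let $r$ be the number of eigenvalues of $G$ above $H^{-3}$. Let $e_j$ be the $j$th elementary symmetric function of all its eigenvalues. Set
$$Z=\frac1{e_r}\sum_{j=0}^{r-1}(-1)^je_{r-1-j}G^j,\qquad \hat v=ZB^\top\sigma_E,\tag{4}$$
with $Z=0$ if $r=0$. This is Decell's (1965) pseudoinverse formula, stopped at rank $r$. Apply Lemma 3.3 to $T(v,u)=B^\top(\mathbb 1+u)$ with $L=H^2$ and $\delta=\eta$, and put
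$$\mu=\mathbb 1+u,\qquad \hat\beta=H^3\mu^\top(\sigma_E-B\hat v).$$
Return $\omega(\hat v,\hat\beta)+(1-\omega)(0,1)$.

The jump can shrink $t$ by an arbitrarily large factor, or to zero. We will see that $\hat\beta$ is comparable to the norm of the residual $\sigma_E-B\hat v$. Unlike that norm, it is smooth where the residual vanishes.

**Output.** Run Approach, reaching $(y_1,t_1)$. Then, for $k=0,\dots,m-1$, run Jump$_k$ followed by Center. The output $\mathcal Q(x)$ of SAffNet is the final point $y$ if all operations were defined and
$$Ay\le b,\qquad\|y-y_1\|\le Kt_1.\tag{5}$$
Otherwise the layer falls back to $\mathcal Q(x)=\Pi z$.

### 3.3 Guarantees

The central fact, proved in Appendix C, is that the error bound makes the fallback unnecessary.

**Lemma 3.4 (Smooth Finite Termination).** Suppose (1) holds at $(x,y)$ whenever $\|y-z\|\le Kt_0$. Then all operations are defined, every state satisfies $t\ge0$ and $Ay\le b+t\mathbb 1$, and (5) holds. Moreover, in all such runs, each step's pair $(v,\beta)$ is given by a compactly supported $C^2$ function of $(A,\sigma)$. This function depends only on the step and on $m,n,H$.

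The next three theorems are proved in Appendices D and E. The first needs no error bound.

**Theorem 3.5 (Hard Constraint Satisfaction).** Whenever $\mathcal S(x)\ne\emptyset$, we have $\mathcal Q(x)\in\mathcal S(x)$ and
$$\|\mathcal Q(x)-y\|\le(1+1/H)\,\|f_\theta(x)-y\|+\tau\qquad\text{for all }y\in\mathcal S(x).$$

The corresponding factor in the analysis of CAffNet is $3+3\sqrt n$.

**Theorem 3.6 (Regularity of SAffNet).** Let $U\subseteq\Omega$ be open and $A,b,f_\theta\in\mathcal Y(U)$, where $p=\infty$ is allowed. If the hypothesis of Lemma 3.4 holds at every $x\in U$, then $\mathcal Q\in\mathcal Y(U)$.

In particular, if (1) holds on $U\times\mathbb R^n$, then $C^{1,1}_{\rm loc}$ data and backbones give $C^{1,1}_{\rm loc}$ outputs for all weights. Our main result follows.

**Theorem 3.7 (Universal Approximation of SAffNet).** Let $f_t\in\mathcal F$ be feasible throughout its domain, and let $\epsilon>0$.

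1. Let $\mathcal X$ be compact, with $A,b$ continuous and $\mathcal S$ nonempty on $\mathcal X$. Suppose $\mathcal F_\theta$ universally approximates $\mathcal F$ in $C^0(\mathcal X)$ or in $L^p(\mathcal X)$, $1\le p<\infty$. Then, for every $H$, some $f_\theta\in\mathcal F_\theta$ and $\tau$ bring $\mathcal Q$ within $\epsilon$ of $f_t$ in that norm.

2. Let $\mathcal Y$ be $C^0$, $C^1$ or $\mathcal W^p$ with $1<p<\infty$. Under Assumption 3.1, suppose $A,b\in\mathcal Y(\Omega)$ and $\mathcal F_\theta$ universally approximates $\mathcal F$ in $\mathcal Y(\Omega)$. For all compact $\mathcal X\subset\Omega$ and $\mathcal X_0\subset\Omega_0$, there are $f_\theta\in\mathcal F_\theta$ and rational $H,\tau$ such that $\mathcal Q$ is feasible on $\Omega$, is of class $\mathcal Y$ near $\mathcal X_0$, and satisfies
$$\|\mathcal Q-f_t\|_{C^0(\mathcal X)}+\|\mathcal Q-f_t\|_{\mathcal Y(\mathcal X_0)}<\epsilon.$$
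The parameter $H$, and hence the size of the layer, does not depend on $\epsilon$.

**Remark 3.8 (Scalability).** Apart from the fallback, the layer uses $O(m^{3/2}\log H)$ linear solves of order at most $m+n$, and at most $m$ evaluations of (4). The $e_j$ are, up to sign, coefficients of the characteristic polynomial. The number $r$ is read from the inertia of $G-H^{-3}I$. So polynomially many arithmetic operations and comparisons suffice, with no convergence test. As for CAffNet, exactness refers to real arithmetic.

**Remark 3.9 (Training).** Suppose (1) holds for all $y$ at each training input. Theorem 3.6, with $\theta$ as the input variable, shows that a smooth backbone and a smooth loss give a training objective with locally Lipschitz gradient.

## 4. Examples

We report no numerical experiments. The following three examples mark the limits of the theorems.

### 4.1 Exact Projection Does Not Preserve $C^1$ Universality

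Take $0\le y\le x^2$ and $f_t=x^2/2$. Let $\mathcal F_\theta$ consist of the smooth $g$ for which $0$ is a regular value of both $g$ and $g-x^2$. By Sard's theorem, this class is dense in $C^1$.

Suppose $|\Pi g(1)-f_t(1)|<1/2$, so that $0<g(1)<1$. Let $x_0$ be the largest point of $[0,1]$ where $0<g<x^2$ fails. If $x_0=0$, then $g(0)=g'(0)=0$, which is excluded. Hence $g$ crosses one bound transversally at $x_0\in(0,1)$, and $\Pi g$ has a kink there. No accurate projected output is $C^1$, whereas Theorem 3.7 applies with $\Omega_0=\mathbb R$.

### 4.2 No Pointwise Layer Reaches $C^2$

Call a layer *pointwise* if its output depends only on $x$, $A(x)$, $b(x)$ and the values of its networks at $x$. HardNet, CAffNet and SAffNet are pointwise. For $c\in[0,1]$, impose
$$-c\,(x_1+jx_2)^2\le y-cx_1^2\le(1-c)(x_1+jx_2)^2,\qquad j=-1,0,1.$$
Here $A$ is constant, $b$ is quadratic, and the polynomial $cx_1^2$ is feasible.

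If $y$ is feasible and $C^2$, then $y-cx_1^2$ vanishes on three lines through the origin. Its Hessian there is therefore zero, so $\partial_1^2y(0)=2c$. On the axis $x_2=0$, however, each pair of constraints reads $0\le y\le x_1^2$, independently of $c$. A given pointwise layer with given networks thus has a feasible $C^2$ output for at most one $c$.

Now take any countable family of pointwise layers and any countable $C^2$-dense class of networks. For all but countably many $c$, no output is both feasible and $C^2$. Hence no pointwise construction satisfies Theorem 3.6 or Theorem 3.7 with $\mathcal Y=C^2$.

### 4.3 The Regular Set Cannot Be Replaced by All Inputs

For the equality $xy=cx$ on $\mathbb R$, the constant $c$ is feasible and $\Omega_0=\mathbb R\setminus\{0\}$. A continuous feasible output must equal $c$ at $x=0$, where the data do not depend on $c$. By the same counting argument, no pointwise construction satisfies part 2 of Theorem 3.7 with $\Omega$ in place of $\Omega_0$, even for $\mathcal Y=C^0$.

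## 5. Conclusion

Exact enforcement of arbitrarily many affine constraints is compatible with approximating first and second derivatives, including at inputs where the feasible set loses dimension. The guarantee holds on the regular set, and pointwise layers cannot extend it to $C^2$. Our constants were chosen to keep the proofs short. Reducing them and analyzing finite precision remain to be done.

## A. Proof of Lemma 3.2 (Size of the Regular Set)

For $y\notin\mathcal S$, optimality and Carathéodory's theorem give $y-\Pi y=A_\gamma^\top\mu$. Here $\mu\ge0$, and the rows in $\gamma$ are independent and active at $\Pi y$. Hence
$$\|y-\Pi y\|^2=\mu^\top(A_\gamma y-b_\gamma)\le\sqrt n\,\|A_\gamma^\dagger\|\,\|y-\Pi y\|\operatorname{vio}(y).$$
So (1) holds with $H=\sqrt n\max_\gamma\|A_\gamma^\dagger\|$. The pseudoinverse is continuous where the rank is constant. This proves case 1 and the claim for constant $A$.

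Each rank is a bounded, integer-valued, lower semicontinuous function of $x$, so it is locally constant on an open dense set. Intersecting these finitely many sets proves density. For analytic $A$, ranks change only on zero sets of minors that do not vanish identically on a component of $\Omega$. These sets are null.

In case 2, project the given point onto the equalities at each $x$ near $x_0$. This gives bounded points $\bar y(x)$ whose inequality slacks are at least some $c>0$. Given $y$ in a bounded set, project it onto the equalities, which moves it by $O(\operatorname{vio}(y))$. Moving a further fraction $O(\operatorname{vio}(y)/c)$ of the way to $\bar y(x)$ makes it feasible. ∎

## B. Proof of Lemma 3.3 (Unrolled Solver)

Let $\ell_1,\dots,\ell_\nu$ be the concave functions $R^2-\|v\|^2$, $u_i$ and $L-u_i$, so $\nu\le3m$. Put $F=-\sum_j\log\ell_j$ and $F_\kappa=\kappa\|T\|^2+F$. We use these standard facts (Nesterov, 2004, §§4.1–4.2).

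- The function $F_\kappa$ is self-concordant, and $\nabla F^\top(\nabla^2F)^{-1}\nabla F\le\nu$. The unit ball of $\nabla^2F(w)$ centered at an interior point $w$ lies in $W$.
- Suppose the Newton decrement of $F_\kappa$ at $w$ is $\lambda<1$. Then a Newton step stays in the interior and leaves decrement at most $(\lambda/(1-\lambda))^2$. The minimizer $w^*$ is within $\lambda/(1-\lambda)$ of $w$ in the norm of $\nabla^2F_\kappa(w)$.

Start at the center of $W$, where $\nabla F=0$, with $\kappa=1/(36\Theta^2)$. The decrement is at most $4\kappa\Theta^2=1/9$. Let $\alpha=1/(8\lceil\sqrt\nu\rceil)$. We have
$$\nabla F_{(1+\alpha)\kappa}=(1+\alpha)\nabla F_\kappa-\alpha\nabla F,$$
and the Hessian increases with $\kappa$. Multiplying $\kappa$ by $1+\alpha$ therefore leaves decrement at most $(1+\alpha)/9+\alpha\sqrt\nu\le1/4$. One Newton step restores the bound $1/9$.

Repeat until $\kappa\ge4\nu/\delta^2$. The number of steps is as stated and does not depend on $T$. All $\ell_j$ stay positive and all Hessians are positive definite, which gives the claims of rationality and analyticity.

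Let $w'=(v',u')$ minimize $\|T\|$ on $W$. Optimality of $w^*$, convexity of $\|T\|^2$ and concavity of the $\ell_j$ give
$$0\le\kappa\big(\|T(w^*)\|^2-\|T(w')\|^2\big)\le\nabla F(w^*)^\top(w'-w^*)\le\nu-\sum_j\frac{\ell_j(w')}{\ell_j(w^*)}.$$
Thus $\|T(w^*)\|\le\|T(w')\|+\delta/2$ and $u^*\ge u'/\nu$. The final iterate $w$ is within $1/8$ of $w^*$ in the local norm. Hence $2\kappa\|T(w)-T(w^*)\|^2\le1/64$ and $u^*\le\frac98u$. Both claimed inequalities follow. ∎

## C. Proof of Lemma 3.4 (Smooth Finite Termination)

### C.1 Admissible States

Call a state $(y,t)$ with $t>0$ *$k$-admissible* if

- $Ay\le b+t\mathbb 1$;
- at least $k$ slacks are at least $Kt$; and
- (1) holds on the ball of radius $Kt$ about $y$.

The initial state is $0$-admissible.

For data $(A,\sigma)$, write $P=\{v:Av\le\sigma\}$. Let $\mathcal D_k$ be the set of data with $\|a_i\|\le1$, with $-1\le\sigma_i\le4K$, with at least $k$ entries $\sigma_i\ge K$, and with
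$$\operatorname{dist}(v,P)\le H\|(Av-\sigma)_+\|_\infty\qquad\text{for }\|v\|\le K.\tag{6}$$
This set is compact. Indeed, along a convergent sequence of data, the nearest points in (6) are bounded, and their limit points are feasible. On $\mathcal D_k$, the point $\pi$ of least norm in $P$ has $\|\pi\|\le H$.

A $k$-admissible state has $(A,\sigma)\in\mathcal D_k$. To check (6), put $P^0=(\mathcal S-y)/t\supseteq P$. On the ball of radius $2K$, the two systems have the same violations and hence the same feasible points. The bound (6) holds for $P^0$ by scaling. By nonexpansiveness, the projection onto $P^0$ of a point of norm at most $K$ has norm at most $K+H\le2K$. It therefore lies in $P$.

Call a pair $(v,\beta)$ *safe* if
$$\beta\ge0,\qquad Av\le\sigma+\beta\mathbb 1,\qquad\|v\|+K\beta\le K.\tag{7}$$
A safe step preserves $Ay\le b+t\mathbb 1$, and the new ball of radius $Kt$ lies inside the old one. Any slack that was at least $Kt$ is at least $Kt-t\|v\|\ge K\beta t$ afterwards. So a safe step either preserves $k$-admissibility or reaches $t=0$ at a feasible point.

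On $\mathcal D_0$, all maps $T$ used by the layer are bounded by $\Theta$. Each $v'\in P$ with $\|v'\|\le R$ gives a point $(v',\sigma-Av')\in W$ when $L=5K$. Therefore
$$\|Av^c+u^c-\sigma\|\le\eta,\qquad u^c\ge\frac{\sigma-Av'}{4m}\ \text{ for all such }v'.\tag{8}$$
For Approach, comparison with $\pi$ bounds the residual by $\eta_0H+\eta_0^2\le\eta$. Since $R+K\eta\le K$, both Approach and Center are safe. Both are analytic near $\mathcal D_0$.

### C.2 The Jump

Fix $(A,\sigma)\in\mathcal D_k$ with $k<m$, and a set $D$ of $k$ indices with $\sigma_i\ge K$. Call $(v,\beta)$ *productive* if it is safe and some $\tilde v\in P$ satisfies
$$\|\tilde v-v\|\le R\beta,\qquad\sum_{i\notin D}(\sigma_i-a_i^\top\tilde v)\ge\xi\beta/4.\tag{9}$$
Productive pairs form a convex set. To prove that Jump$_k$ is productive, it suffices to treat $(0,1)$ when $\omega<1$ and $(\hat v,\hat\beta)$ when $\omega>0$. By (8), each $i\in D$ has $u^c_i\ge K-R-\eta>2$ and contributes $1$ to $N$.

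**Case 1: $N>k$.** This covers $\omega<1$. Some $i\notin D$ has $u_i^c>\xi$. By (6) and (8), there is $v'\in P$ within $H\eta$ of $v^c$. Its $i$th slack is at least $\xi-\eta-H\eta\ge\xi/2$. The point $\tilde v=(v'+\pi)/2$ has norm at most $R$, and it shows that $(0,1)$ is productive.

**Case 2: $N<k+1$.** This covers $\omega>0$. Every $i\notin D$ has $u_i^c<2\xi$, so $E$ is the complement of $D$. Write $s(v)=\sigma_E-Bv$, and let $v_*$ attain
$$\rho=\max\{\mathbb 1^\top s(v):v\in P,\ \|v\|\le R\}.$$
By (8), $0\le\rho\le8m^2\xi\le H^{-9}$. The constraints in $D$ hold on the ball of radius $K$, so (6) becomes
$$\operatorname{dist}(v,P)\le H\|(-s(v))_+\|_\infty\qquad\text{for }\|v\|\le K.\tag{10}$$

*A spectral gap.* Let $e$ be a unit eigenvector of $G$ with eigenvalue $\varsigma^2$, where $0\le\varsigma\le1/(2H)$. The point $\pi+e$ has violation at most $\varsigma$. By (10), some $v\in P$ is within $1/2$ of it. Then $\|v\|\le R$, and
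$$\varsigma/2\le\varsigma\,e^\top(v-\pi)\le\|B(v-\pi)\|=\|s(\pi)-s(v)\|\le2\rho.$$
Hence the eigenvalues $g_1\ge\dots\ge g_n$ of $G$ satisfy
$$g_i>1/(4H^2)\quad(i\le r),\qquad g_i\le16\rho^2\quad(i>r).\tag{11}$$

*The residual at $\hat v$.* Suppose $r\ge1$. The eigenvalues of $Z$ are $\zeta_i=e_{r-1}(g_{-i})/e_r$, where $g_{-i}$ omits $g_i$. The numbers $g_i\zeta_i$ lie in $[0,1]$ and sum to $r$. Each set of $r-1$ indices omits one of the first $r$, so $re_r\ge g_re_{r-1}$. Thus $0\le\zeta_i\le r/g_r\le H^4$. For $i\le r$,
$$\sqrt{g_i}\,(1-g_i\zeta_i)\le\sqrt m\sum_{j>r}g_j\zeta_j\le16H^6\rho^2\le4\rho.$$
For $i>r$, the left side is at most $4\rho$ by (11). The singular value decomposition of $B$ now gives
$$\|ZB^\top\|\le H^2,\qquad\|I-BZB^\top\|\le1,\qquad\|B(I-ZG)\|\le4\rho.$$
These bounds also hold for $r=0$. We have $\|\sigma_E\|\le\sqrt mH+\rho\le H^2$ and
$$s(\hat v)=(I-BZB^\top)s(\pi)+B(I-ZG)\pi.$$
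Consequently,
$$\|\hat v\|\le H^4,\qquad\|s(\hat v)\|\le5H\rho.\tag{12}$$

*A nearby feasible point with slack.* The reflected point $2\hat v-v_*$ has norm at most $K$, and $\|s(2\hat v-v_*)\|\le11H\rho$. By (10), it is within $11H^2\rho$ of some $v'\in P$. Then $\tilde v=(v'+v_*)/2\in P$ satisfies
$$\|\tilde v-\hat v\|\le6H^2\rho,\qquad\mathbb 1^\top s(\tilde v)\ge\rho/2.\tag{13}$$

*The multiplier.* If $\|v-\pi\|\le1$, the projection of $v$ onto $P$ has norm at most $R$. Hence $\mathbb 1^\top s(v)\le\rho+m\operatorname{dist}(v,P)$. With (10), this gives
$$\min_{\mu'\in[1,1+H^2]^E}\mu'^\top s(v)=\mathbb 1^\top s(v)-H^2\|(-s(v))_+\|_1\le\rho.$$
By the minimax theorem, one $\mu'$ works for all these $v$. That is, $\mu'^\top s(\pi)+\|B^\top\mu'\|\le\rho$. Since $s(\pi)\ge0$, the computed multiplier has $\|B^\top\mu\|\le\rho+\eta\le2H^{-9}$. By (13) and $\mu\ge\mathbb 1$,
$$\mu^\top s(\hat v)=\mu^\top s(\tilde v)+(B^\top\mu)^\top(\tilde v-\hat v)\ge\rho/2-12H^{-7}\rho\ge\rho/4.$$
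By (12), also $\mu^\top s(\hat v)\le5H\sqrt m(1+H^2)\rho\le H^5\rho$. Therefore
$$H^3\rho/4\le\hat\beta\le H^8\rho\le1/2.\tag{14}$$
Now (12) and (14) give (7), while (13) and (14) give (9). So $(\hat v,\hat\beta)$ is productive. The argument includes the case $\rho=0$.

**Smoothness.** Near a point of $\mathcal D_k$ with $N>k+1/2$, the jump is constant. Near a point with $N<k+1$, the set $E$ is constant because no $u_i^c$ equals $1$. The number $r$ is constant there by (11), and $e_r>0$. Thus $\hat v$ and $\hat\beta$ are analytic there, and $\omega$ is $C^2$. Hence Jump$_k$ is $C^2$ near $\mathcal D_k$.

### C.3 Progress

Start from a $k$-admissible state and apply Jump$_k$. If the new $t$ is zero, the new $y$ is feasible and never moves again.

Otherwise, (9) gives a feasible point within $Rt$ of the new $y$ at which some $i\notin D$ has slack at least $\xi t/(4m)$. In the new normalized data, this point lies in $P$ and has $i$th slack at least $\min\{\xi/(4m),\,2K-R\}=\xi/(4m)$. By (8), the following Center step has
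$$\sigma_i-a_i^\top v^c\ge\frac{\xi}{16m^2}-\eta\ge H^{-15}-H^{-21}\ge K\eta.$$
The indices in $D$ keep slack at least $Kt$, so the resulting state is $(k+1)$-admissible.

After $m$ rounds, either $t=0$ or all slacks are at least $Kt$. In both cases $y$ is feasible. The balls are nested, so $\|y-y_1\|\le Kt_1$, which proves (5). Finally, multiply each step map by a smooth cutoff equal to $1$ near its compact set $\mathcal D_k$. This gives the required compactly supported functions. ∎

## D. Proof of Theorem 3.5 (Hard Constraint Satisfaction)

Feasibility follows from (5) or from the fallback. Since $\|\Pi z-y\|\le\|z-y\|$ for $y\in\mathcal S$, it suffices to show
$$\|\mathcal Q-\Pi z\|\le\tau+\operatorname{dist}(z,\mathcal S)/H.$$
This is trivial for the fallback, so assume (5).

Put $\pi=(\Pi z-z)/t_0$ and $w=(\mathcal Q-z)/t_0$. The Approach step returns $v$ with $\|v\|\le\|\pi\|+\eta_0$. For $\|\pi\|\le R$, this follows from Lemma 3.3 by comparison with $(\pi,\sigma-A\pi)$. Otherwise it follows from $\|v\|\le R$.

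By (5), $\|w-v\|\le K\eta=H^{-16}$. Hence
$$\|\pi\|\le\|w\|\le\min\{3H,\ \|\pi\|+2H^{-16}\}.$$
Since $\pi$ has least norm in a convex set containing $w$,
$$\|w-\pi\|^2\le\|w\|^2-\|\pi\|^2\le12H^{-15}\le H^{-4}.$$
Thus $\|\mathcal Q-\Pi z\|\le t_0/H^2$, and (2) finishes the proof. ∎

## E. Proofs of Theorems 3.6 and 3.7 (Regularity and Universal Approximation)

We first prove a sublevel-set form of the inequalities of Glaeser and Maz'ya. A nonnegative $C^1$ function on an open set has zero gradient at its zeros, and there we read $|\nabla q|^2/q$ as $0$.

**Lemma E.1.** Let $q\ge0$ belong to $\mathcal W^p(U)$, $1<p\le\infty$. Let $X\subset\operatorname{int}X'$ be compact subsets of $U$. There is $C=C(p,X,X')$ such that, for every $\delta>0$,
$$\big\||\nabla q|^2/q\big\|_{L^p(X\cap\{q<\delta\})}\le C\,\big\||\nabla q|+|\nabla^2q|\big\|_{L^p(X'\cap\{q<\delta\})}.$$

*Proof.* Add the same small constant to $q$ and $\delta$. By monotone convergence, we may then assume $q>0$. Take a smooth cutoff $0\le\varphi\le1$ supported in $X'$ and equal to $1$ on $X$. Let a prime denote one partial derivative.

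For $p<\infty$, the derivative of
$$\varphi^p\,(q^{1-p}-\delta^{1-p})_+\,|q'|^{2p-2}q'$$
integrates to zero. With $J=\varphi\,q'^2/q$, this gives
$$(p-1)\int_{q<\delta}J^p\le\int_{q<\delta}J^{p-1}\big(p|\varphi'q'|+(2p-1)\varphi|q''|\big).$$
Apply Hölder's inequality and sum over coordinates. The constant stays bounded as $p\to\infty$, which proves the case $p=\infty$. ∎

**Lemma E.2.** Let $\phi$ be compactly supported and $C^2$. Let $A,s,t\in\mathcal Y(U)$ satisfy $t\ge0$ and $s\ge-t\mathbb 1$. Define $h=t\,\phi(A,\operatorname{sat}(s/t))$ where $t>0$, and $h=0$ elsewhere.

1. We have $h\in\mathcal Y(U)$.
2. Suppose $\mathcal Y\ne\mathcal W^\infty$. If such pairs $(s^j,t^j)$ converge to $(s^*,0)$ in $\mathcal Y(U)$, with $A$ fixed, then $h^j\to0$ in $\mathcal Y(U)$.

*Proof.* The bound $|h|\le Ct$ settles both claims for $C^0$.

Put $q_0=t$ and $q_i=s_i+t$. All of these functions are nonnegative. On $\{t>0\}$, write $h=\Psi(A,q)$, and let $V_i=\{t>0,\ q_i\le5Kt\}$. Because $\operatorname{sat}$ is constant beyond $4K$, every partial derivative of $\Psi$ involving $q_i$ vanishes off $V_i$. A partial derivative of total order at most two and of order $a$ in $q$ is bounded by $Ct^{1-a}$. Therefore, on $\{t>0\}$,
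$$|\nabla h|\le C\Big(t|\nabla A|+\sum_{i=0}^m\mathbf 1_{V_i}|\nabla q_i|\Big).\tag{15}$$

*The space $C^1$.* Suppose $t(x_0)=0$. Then $\nabla t(x_0)=0$, and $|h|\le Ct$ gives $\nabla h(x_0)=0$. If $x\to x_0$ within $V_i$, then $q_i(x_0)=0$, so $\nabla q_i(x)\to0$. By (15), $\nabla h$ is continuous at $x_0$. This proves claim 1.

For claim 2, let $q_i^*\ge0$ be the limit of $q_i^j$, and work on a compact set. For each $\delta>0$, the set $V_i^j$ eventually lies in $\{q_i^*\le\delta\}$. By compactness, the supremum of $|\nabla q_i^*|$ on this set tends to zero with $\delta$. So (15) gives $\nabla h^j\to0$ uniformly.

*The spaces $\mathcal W^p$.* Use $2|\nabla A||\nabla q_i|\le t|\nabla A|^2+|\nabla q_i|^2/t$, together with $q_i\le5Kt$ on $V_i$. The chain rule then gives, almost everywhere on $\{t>0\}$,
$$|\nabla^2h|\le C\Big(t\big(|\nabla^2A|+|\nabla A|^2\big)+\sum_{i=0}^m\mathbf 1_{V_i}\big(|\nabla^2q_i|+|\nabla q_i|^2/q_i\big)\Big).\tag{16}$$
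The right side is locally in $L^p$ by Lemma E.1.

To extend across $\{t=0\}$, let $g$ be a component of $\nabla h$. It is continuous and vanishes on $\{t=0\}$. For $\delta>0$, the function $\operatorname{sign}(g)(|g|-\delta)_+$ vanishes near that set. It therefore belongs to $W^{1,p}_{\rm loc}(U)$, with gradient bounded by the right side of (16). Letting $\delta\to0$ proves claim 1 and extends (16) to almost all of $U$.

For claim 2, fix $X,X'$ as in Lemma E.1, and fix $\delta>0$. For large $j$,
$$X\cap V_i^j\subseteq\{q_i^j<\delta\},\qquad X'\cap\{q_i^j<\delta\}\subseteq\{q_i^*<2\delta\}.$$
By (16) and Lemma E.1,
$$\limsup_j\|\nabla^2h^j\|_{L^p(X)}\le C\sum_i\big\||\nabla q_i^*|+|\nabla^2q_i^*|\big\|_{L^p(X'\cap\{q_i^*<2\delta\})}.$$
Since $p<\infty$, the norms on the right converge as $\delta\to0$ to norms over $X'\cap\{q_i^*=0\}$. On that set $\nabla q_i^*=0$, and hence $\nabla^2q_i^*=0$ almost everywhere. The limit is therefore zero. ∎

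**Proof of Theorem 3.6.** The initial state $(y_0,t_0)$ belongs to $\mathcal Y(U)$. By Lemma 3.4, both $tv$ and $t\beta$ in (3) have the form treated in Lemma E.2, with $s=b-Ay$. By induction, every state belongs to $\mathcal Y(U)$. The fallback is not used, so $\mathcal Q\in\mathcal Y(U)$. ∎

**Proof of Theorem 3.7.** The layer is piecewise rational and hence Borel measurable. Part 1 follows from Theorem 3.5 with $y=f_t(x)$, by taking suprema or integrating over the compact set $\mathcal X$.

For part 2, choose an open $U\supset\mathcal X_0$ with compact closure in $\Omega_0$. Choose an integer $H\ge\max\{m,n,16\}$ such that (1) holds for $x\in\overline U$ and $\|y-f_t(x)\|\le1$. Take $z^j\in\mathcal F_\theta$ converging to $f_t$ in $\mathcal Y(\Omega)$. Take rationals $\tau_j\to0$ with $\tau_j>\sup_U\|z^j-f_t\|$.

By (2), $t_0^j$ equals the constant $2\tau_j$ on $U$. Once $(2K+1)\tau_j\le1$, Lemma 3.4 applies throughout $U$. The initial states converge to $(f_t,0)$ in $\mathcal Y(U)$. By claim 2 of Lemma E.2, each of the $2m+1$ steps preserves this convergence. Hence $\mathcal Q^j\to f_t$ in $\mathcal Y(U)$. Theorem 3.5 supplies feasibility on $\Omega$ and uniform convergence on $\mathcal X$. Any sufficiently large $j$ gives the claim. ∎
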